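\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\softO}{\tilde{O}}
\newcommand{\Tr}{\mathrm{T}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathsf R}
\newcommand{\K}{\mathsf K}
\newcommand{\F}{\mathsf F}
\newcommand{\Hk}{\mathcal H}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\title{Exact rank-one updates of the characteristic polynomial\\ in nearly quadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Monte Carlo algorithm is given for maintaining the exact characteristic polynomial of an $n\times n$ integer
matrix~$A$ under polynomially many updates $A\leftarrow A+uv^{\Tr}$. If the entries of $A$, $u$ and $v$ stay bounded
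by~$2^{\ell}$, each update costs $\softO(n^2\ell)$ \emph{bit} operations in the worst case, after an initialization in
$\softO(n^3\ell)$. Up to logarithmic factors, this is the time needed to print the polynomial. No assumption is made on
the rank, the conditioning or the invariant factors of~$A$, and the updates may be chosen adaptively. The same time
suffices for computing all the integers $v^{\Tr}A^ku$, $k\le 2n$, for new vectors $u$ and~$v$. An analogous bound holds
for polynomial matrices over a large enough field. Over an arbitrary commutative ring, an update is performed by a
division-free straight-line program of length~$\softO(n^2)$.

We turn the nested block Krylov sequences of Villard's determinant algorithm into a data structure. Over the integers
its homotopy is too expensive, and without it the block Hankel matrices are singular. We show that a single linear
relation per level is enough, and we find it by $p$-adic lifting from an approximant basis that is itself
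maintained under updates.
\end{abstract}

\section{Introduction}\label{sec:intro}

The characteristic polynomial of an $n\times n$ integer matrix with $\ell$-bit entries has $n$ coefficients of up to about
$n\ell$ bits. It is thus roughly as large as the matrix. Chinese remaindering computes it using
$\softO(n^{\omega+1}\ell)$ bit operations, where $\omega>2$ is a feasible exponent for matrix multiplication and
$\softO$ hides logarithmic factors. The randomized algorithm of Kaltofen and Villard~\cite{KV05} lowers the exponent
of~$n$ to about $2.7$, with the matrix multiplication bounds known at the time.

We consider the dynamic problem. The matrix undergoes rank-one updates $A\leftarrow A+uv^{\Tr}$, which include the
replacement of an entry, a row or a column. The new characteristic polynomial is required before the next update is
known.

Over a field, Frandsen and Sankowski~\cite{FS11} perform an update using $\softO(kn^2)$ operations, where $k$ is the
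number of invariant factors of~$A$, and they give an algebraic lower bound $\Omega(n^2)$. For matrices that remain
cyclic ($k=1$), Karczmarz and Sankowski~\cite{KS23} maintain an explicit Frobenius form in $\softO(n^2)$ operations.
Under the same assumption, van den Brand, Karczmarz and Patel~\cite{BKP26} reach $O(n^{1.58})$ when an update changes a
single entry.

These bounds count field operations. An exact answer over~$\Z$ requires running the algorithms modulo $\softO(n\ell)$
primes. Even for cyclic matrices this gives $\softO(n^3\ell)$ bit operations for a rank-one update, which is worse than
recomputation, and $\softO(n^{2.58}\ell)$ for a single entry. The algorithms also divide, so they do not apply over a ring.

For the static problem over a commutative ring, Villard~\cite{Vil26} recently showed that $O(n^{\omega})$ operations
suffice without divisions. He thereby removes the factor~$n$ that the degree of the determinant costs in Strassen's
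elimination of divisions. The length of the integers above costs a factor~$n$ for the same reason. We show that
in the dynamic problem neither factor has to be paid.

\subsection{Our results}\label{subsec:results}

Suppose that the entries of $A$, $u$ and $v$ are always at most $2^{\ell}$ in absolute value. After an initialization in
$\softO(n^3\ell)$ bit operations, Algorithm~\ref{alg:update} returns the exact characteristic polynomial after each
update using
\[
\softO(n^2\ell)\quad\text{bit operations in the worst case}
\]
(Theorem~\ref{thm:main}). The algorithm is of the Monte Carlo type, and the hidden factors are polylogarithmic in $n$,
$\ell$, the number of updates and the inverse of the error probability. The matrix is arbitrary, each update may depend on
the earlier answers, and fast matrix multiplication is not used. The characteristic polynomial of $2^{\ell}I$ has
$\Omega(n^2\ell)$ bits, so the bound is optimal up to these factors among algorithms that print their answer.

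The same data structure returns $v^{\Tr}A^ku$ for all $k\le2n$, for vectors $u$, $v$ not known in advance, within the same
bound. Thus $2n$ exact moments of~$A$ cost about as much as one product $Au$. The rank, the inertia of a symmetric
matrix, and approximations of all eigenvalues with guaranteed forward error can be maintained as well
(Corollary~\ref{cor:spectral}). For static problems we obtain, for example, the characteristic polynomials of all leading
principal submatrices in Monte Carlo time $\softO(n^3\ell)$, which is again the size of the output
(Corollary~\ref{cor:static}).

For matrices of degree $D$ over $\K[x]$, with $\K$ a large enough field, the Monte Carlo update cost is $\softO(n^2D)$
operations in~$\K$ (Theorem~\ref{thm:poly}). Over an arbitrary commutative ring, an update takes $\softO(n^2)$ ring
operations with no division, zero test or random choice, after an initialization in $O(n^{\omega})$
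(Theorem~\ref{thm:ring}). We do not know a deterministic algorithm with our bit complexity over~$\Z$.

\subsection{Nested block Krylov sequences}\label{subsec:levels}

Coppersmith's block Wiedemann method~\cite{Cop94,KV05} studies $A$ through the $m\times m$ matrices $H_k=X^{\Tr}A^kY$,
where $X$ and $Y$ are $n\times m$ projections. About $2d$ terms determine the sequence, with $d\approx n/m$.

We take two ideas from~\cite{Vil26}. The first is to use all the levels $d=1,2,4,\ldots$ together, with nested
projections, so that the sequence at one level is a submatrix of the sequence at the level before. The second is to keep
the terms exact while computing their linear recurrences only to a precision proportional to~$d$. A level then holds
$m^2$ sequences of $O(d)$ terms, each of size proportional to~$d$, and $m^2d^2\approx n^2$.

For vectors $u$ and $v$, write $W=(I-\lambda A)^{-1}=\sum_{k\ge0}A^k\lambda^k$ and
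\begin{equation}\label{eq:series}
G=X^{\Tr}WY,\qquad a=X^{\Tr}Wu,\qquad b^{\Tr}=v^{\Tr}WY,\qquad s=v^{\Tr}Wu .
\end{equation}
The coefficients of $\lambda^k$ in these series are denoted by $H_k$, $a_k$, $b_k^{\Tr}$ and $s_k$. We call $(a,b,s)$ the
\emph{border} of~$G$. For $A'=A+uv^{\Tr}$, the Sherman--Morrison formula and the determinant lemma give
\begin{equation}\label{eq:SM}
G'=G+\frac{\lambda\,a\,b^{\Tr}}{1-\lambda s},\qquad \det(I-\lambda A')=(1-\lambda s)\det(I-\lambda A).
\end{equation}
Once the border is known, a level is therefore updated in time nearly linear in its size. The problem is to compute the
border at every level.

\subsection{Overview of the algorithm}\label{subsec:overview}

The levels are the powers of two $d\le n$. At level $d$ we put $m=m_d=\lfloor n/d\rfloor+1$, so that
\begin{equation}\label{eq:md}
n<md\le 2n .
\end{equation}
Two random matrices in $\Z^{n\times(n+1)}$ and a small random prime~$p$ are chosen once. The projections $X$, $Y$ at level~$d$
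are the first $m_d$ columns of these matrices. The \emph{state} consists of $A$, of $\det(I-\lambda A)$ and, for each level, of
\begin{itemize}
\item the exact series $G$ modulo $\lambda^{4d}$;
\item two bases of polynomial modules over $\Z/p\Z$, specified in Section~\ref{sec:transition}, which serve for solving
block Hankel systems.
\end{itemize}

\begin{algo}{\em Update}\label{alg:update}\hfill\\
{\em Input:} the state of $A$, and $u,v\in\Z^n$\\
{\em Output:} the state and the characteristic polynomial of $A+uv^{\Tr}$
\begin{enumerate}
\item\label{step:first} Compute the border modulo $\lambda^2$ at level $d=1$, directly from $A$
\item For $d=1,2,4,\ldots$ while $d\le n$:
 \begin{enumerate}
 \item\label{step:extend} extend the border from order $2d$ to order $4d$
 \hfill{\em $\triangleright$ Algorithm~\ref{alg:transition}}
 \item\label{step:modify} replace $G$ by $G'\bmod\lambda^{4d}$, and update the two bases
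 \hfill{\em $\triangleright$ \eqref{eq:SM}, Lemma~\ref{lem:change}}
 \item keep the first $m_{2d}$ entries of $a$ and $b$
 \hfill{\em $\triangleright$ the border at level $2d$}
 \end{enumerate}
\item\label{step:last} Multiply $\det(I-\lambda A)$ by $1-\lambda s$ modulo $\lambda^{n+1}$, set $A\leftarrow A+uv^{\Tr}$,
and return the reversal of this polynomial in degree~$n$.
\end{enumerate}
\end{algo}

Step~\ref{step:extend} rests on three ingredients.

\begin{description}
\item{\em (i) One relation per level (Section~\ref{sec:relation}).}
In~\cite{Vil26}, a homotopy in a variable~$t$ makes the block Hankel matrices invertible. Over~$\Z$ the terms would then
grow in both degree and bit length, and level~$d$ would have size about $n^2d$. We work with $A$ itself. The projections
may then miss most of the space, as they do for $A=I$. We show that what they miss is annihilated by a polynomial of
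degree~$d$. It follows that $A^du$ satisfies a short linear relation for every~$u$, and this relation replaces the
$m\times m$ generating polynomial.
\item{\em (ii) A solver that can be updated (Section~\ref{sec:hankel}).}
The relation solves a singular block Hankel system. We cannot afford to prepare a solver for it from scratch, even
modulo~$p$. By~\eqref{eq:SM}, however, an update changes the symbol of the Hankel matrix by a polynomial matrix of rank
one. We maintain an approximant basis under such changes in $O(m^2d^2)$ field operations. With it, a consistent system is
solved in $\softO(m^2d)$ operations.
\item{\em (iii) Lifting (Section~\ref{sec:transition}).}
The rational coefficients of the relation may be far too long to be written down. The terms it produces have only
$\softO(d\ell)$ bits, so $\softO(d\ell)$ digits of its $p$-adic expansion suffice. Each digit costs one call to the solver,
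for a total of $\softO(m^2d^2\ell)=\softO(n^2\ell)$.
\end{description}

\subsection{Outline}

Section~\ref{sec:relation} proves that the relation exists and that it can be read from a block Hankel matrix.
Section~\ref{sec:hankel} treats block Hankel systems over a field under rank-one changes of the symbol. The two are
combined in Section~\ref{sec:transition} into the transition between levels. The main theorem and its consequences are
proven in Section~\ref{sec:main}. Section~\ref{sec:ring} gives the division-free version, and is the only part that
depends on results of~\cite{Vil26}.

\subsection{Preliminaries}

We assume $n\ge2$ and $\ell\ge1$. Over~$\Z$, we let $T\ge n$ bound the number of operations on the data structure, and
$0<\varepsilon\le1/2$ bound the probability of error. The notation $\softO$ hides a fixed power of
$\log(n\ell T/\varepsilon)$. We use fast integer and polynomial arithmetic~\cite{GG13}. In particular, a product of two
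polynomials of degree $O(d)$ over $\Z/p^{\sigma}\Z$ costs $\softO(d\sigma\log p)$ bit operations, and so does the inverse to
order $O(d)$ of a series with constant term one. Over a ring, polynomials of degree less than~$k$ are multiplied in
$\mathsf M(k)=O(k\log k\log\log k)$ operations~\cite{CK91}, and $\mathsf M(k)/k$ is taken nondecreasing.

The canonical vectors are $e_1,e_2,\ldots$, and $\im B$ is the column space of~$B$. We write $(x,y)$ for the column vector
obtained by stacking $x$ on top of~$y$. Logarithms are in base~$2$.

\section{The projections and the relation}\label{sec:relation}

In this section $\F$ is an infinite field, $A\in\F^{n\times n}$ is arbitrary, and $md>n$. For a matrix $Y$ with $n$ rows, let
\[
K_d(A,Y)=\begin{bmatrix}Y&AY&\cdots&A^{d-1}Y\end{bmatrix}.
\]
We say that $Y\in\F^{n\times m}$ is \emph{maximal} for $A$ if no other matrix in $\F^{n\times m}$ gives $K_d(A,Y)$ a larger rank.

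\begin{lemma}\label{lem:random}
If the entries of $Y$ are chosen independently and uniformly in a finite set $\Sigma\subset\F$, then $Y$ is maximal
for~$A$ with probability at least $1-n/|\Sigma|$.
\end{lemma}
\begin{proof}
Let $\rho\le n$ be the largest rank. Some $\rho\times\rho$ minor of $K_d(A,Y)$ is a nonzero polynomial of degree~$\rho$ in the
entries of~$Y$. The Schwartz--Zippel lemma~\cite{Sch80,Zip79} gives the bound.
\end{proof}

It is known that $m$ generic vectors capture the $m$ largest invariant factors of~$A$, see~\cite[Section~2]{KV05}. We need
a related statement, which has a direct proof by Flanders' argument on matrices of largest rank in a linear
space~\cite{Fla62}.

\begin{lemma}\label{lem:invariant}
If $Y$ is maximal for $A$, there is a monic $g\in\F[\lambda]$ of degree $d$ such that $\im g(A)\subseteq\im K_d(A,Y)$.
Consequently, for every $u\in\F^n$, the space $\im K_d(A,[Y\ u])$ is invariant under~$A$.
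\end{lemma}
\begin{proof}
Let $K=K_d(A,Y)$, of rank $\rho$. Since $md>n$, there is a nonzero $c=(c_0,\ldots,c_{d-1})$, with $c_j\in\F^m$, such that $Kc=0$.
Choose $i$ such that $\gamma(\lambda)=\sum_j(c_j)_i\lambda^j$ is nonzero. Let $z\in\F^n$ and $K'=K_d(A,ze_i^{\Tr})$. Then
$K'c=\gamma(A)z$, and for $\theta\in\F$,
\[
K+\theta K'=K_d(A,Y+\theta ze_i^{\Tr}),\qquad (K+\theta K')\,c=\theta\,\gamma(A)z .
\]
Choose $E\in\F^{md\times\rho}$ such that $KE$ has rank $\rho$. Suppose that $\gamma(A)z\notin\im K$. The matrix
$[\,(K+\theta K')E\ \ \gamma(A)z\,]$ then has rank $\rho+1$ for $\theta=0$, hence also for some $\theta\ne0$. For such a~$\theta$ all
its columns lie in $\im(K+\theta K')$, which contradicts the maximality of~$Y$.

Hence $\im\gamma(A)\subseteq\im K$, and we take for $g$ any monic multiple of $\gamma$ of degree~$d$. If $w$ is a column of
$[Y\ u]$, then $A^dw$ is the sum of $g(A)w\in\im K$ and of a linear combination of $w,\ldots,A^{d-1}w$. This proves the invariance.
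\end{proof}

Let now $X,Y\in\F^{n\times m}$, $u,v\in\F^n$ and $\mu=m+1$. With the notation of~\eqref{eq:series}, the bordered sequence is
\[
\tilde H_k=[X\ v]^{\Tr}A^k\,[Y\ u]=\begin{bmatrix}H_k&a_k\\ b_k^{\Tr}&s_k\end{bmatrix}\in\F^{\mu\times\mu}.
\]
Put $\mathcal C=K_d(A,[Y\ u])$ and $\mathcal O=K_d(A^{\Tr},[X\ v])^{\Tr}$. The first $2d$ terms of the sequence determine
\begin{equation}\label{eq:hankel}
\Hk=(\tilde H_{i+j})_{0\le i,j<d}=\mathcal O\,\mathcal C,\qquad
\bar h=(\tilde H_de_\mu,\ldots,\tilde H_{2d-1}e_\mu)=\mathcal OA^du .
\end{equation}
To a vector $c=(c_0,\ldots,c_{d-1})$, with $c_j\in\F^{\mu}$, we associate $r\in\F[\lambda]^m$ and $q\in\F[\lambda]$ by
\begin{equation}\label{eq:rq}
(r,q)=e_\mu+\sum_{j=0}^{d-1}c_j\lambda^{d-j}.
\end{equation}
Note that $q(0)=1$.

\begin{lemma}\label{lem:relation}
Assume that $Y$ is maximal for $A$ and that $X$ is maximal for $A^{\Tr}$. Then the system $\Hk c=-\bar h$ has a solution.
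For every solution, the series
\begin{equation}\label{eq:relation}
qa+Gr\qquad\text{and}\qquad qs+b^{\Tr}r
\end{equation}
are polynomials of degree less than $d$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:invariant} we have $A^du\in\im\mathcal C$, so the system is consistent. If $c$ is any solution, then
$w=A^du+\mathcal Cc$ lies in $\ker\mathcal O$. By Lemma~\ref{lem:invariant} for $A^{\Tr}$, the space $\im\mathcal O^{\Tr}$ is
invariant under $A^{\Tr}$, so $\ker\mathcal O$ is invariant under~$A$. For all $k\ge0$ we deduce
\[
0=[X\ v]^{\Tr}A^kw=\tilde H_{k+d}\,e_\mu+\sum_{j=0}^{d-1}\tilde H_{k+j}\,c_j .
\]
The right-hand side is the coefficient of $\lambda^{k+d}$ in $(qa+Gr,\ qs+b^{\Tr}r)$.
\end{proof}

The lemma also applies to $A^{\Tr}$, with $(X,v)$ and $(Y,u)$ exchanged. This replaces $\Hk$ by $\Hk^{\Tr}$ and $G$ by~$G^{\Tr}$,
and exchanges $a$ and~$b$. We call it the \emph{transposed problem}.

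\section{Block Hankel systems under rank-one changes}\label{sec:hankel}

In this section $\F$ is any field, $\mu,d\ge1$, $N=2d$ and $\nu=2\mu$. For $h=\sum_kh_k\lambda^k\in\F[\lambda]^{\mu\times\mu}$,
consider the module of approximants
\[
\Lambda(h)=\{(w,x)\in\F[\lambda]^{\mu}\times\F[\lambda]^{\mu}:\ w\equiv hx \bmod \lambda^N\}.
\]
It depends only on $h\bmod\lambda^N$. It contains $\lambda^N\F[\lambda]^{\nu}$, and its codimension over $\F$ in
$\F[\lambda]^{\nu}$ is~$\mu N$.

We order the monomials $\lambda^ke_i$ by $k$ first and then by~$i$. If the largest monomial of a nonzero vector is
$\lambda^ke_i$, then $k$ is its degree and $i$ is called its \emph{pivot}. A basis $P\in\F[\lambda]^{\nu\times\nu}$ of a module
is in \emph{weak Popov form}~\cite{MS03} if its columns have distinct pivots. We number the columns so that $P_i$ has
pivot~$i$, and let $\delta_i=\deg P_i$. Then
\begin{equation}\label{eq:popov}
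P=\hat P(1/\lambda)\,\diag(\lambda^{\delta_1},\ldots,\lambda^{\delta_\nu}),
\end{equation}
where $\hat P$ is a polynomial matrix and $\hat P(0)$ is upper triangular and invertible. The module thus has codimension
$\deg\det P=\sum_i\delta_i$. Leading monomials cannot cancel in a polynomial combination of the $P_i$, so an element with
pivot~$i$ has degree at least~$\delta_i$. In particular, $\delta_i\le N$ for all~$i$ if the module contains
$\lambda^N\F[\lambda]^{\nu}$.

\begin{lemma}\label{lem:solve}
Let $\Hk=(h_{i+j+1})_{0\le i,j<d}$. Given a weak Popov basis of $\Lambda(h)$ and $y\in\im\Hk$, a solution of $\Hk x=y$ is
computed using $O(\mu^2\mathsf M(N)\log N)$ operations in~$\F$.
\end{lemma}
\begin{proof}
For $x=(x_0,\ldots,x_{d-1})$ put $\tilde x=\sum_jx_j\lambda^{d-1-j}$. The block of index $i$ in $\Hk x$ is the coefficient of
$\lambda^{d+i}$ in $h\tilde x$. Let $f=(\sum_{i<d}y_i\lambda^{d+i},\,0)\in\F[\lambda]^{\nu}$. The solutions $\tilde x$ are then
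exactly the second components of the vectors $z\in\Lambda(h)$ with $\deg(f-z)<d$. By assumption there is such a vector~$z_0$.

Expand $P^{-1}f$ in decreasing powers of $\lambda$, as $P^{-1}f=\varphi+\psi$, where $\varphi$ is polynomial and $\psi$ has only
negative exponents. By~\eqref{eq:popov}, entry $i$ of $P^{-1}(f-z_0)$ has degree less than $d-\delta_i$. Since $P^{-1}z_0$ is
polynomial, $\psi$ is also the part of $P^{-1}(f-z_0)$ with negative exponents. Hence $\deg\psi_i<d-\delta_i$, and
$f-P\varphi=P\psi$ has degree less than~$d$. The vector $z=P\varphi$ therefore gives a solution.

As $\deg f<N$ and $\delta_i\ge0$, the vector $\varphi$ is read from the $N$ leading terms of $\hat P(1/\lambda)^{-1}f$. We compute
them by divide-and-conquer lifting~\cite{BCOSSS07}, that is, by the recursion of Algorithm~\ref{alg:lift} below with
$1/\lambda$ in place of~$p$. Each of the $O(N)$ leaves is a triangular system with matrix $\hat P(0)$, and costs $O(\mu^2)$. The
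residuals cost $O(\mu^2\mathsf M(N))$ at each of the $O(\log N)$ depths, and so does the product $P\varphi$.
\end{proof}

To change the symbol, we first descend to a common submodule of the old and the new module, by the iteration of
Beckermann and Labahn~\cite{BL94}. We then add one generator and apply the reduction of Mulders and
Storjohann~\cite{MS03}. Both phases change the codimension by at most~$N$, which is why they are cheap.

\begin{lemma}\label{lem:change}
Let $h$ and $\alpha,\beta\in\F[\lambda]^{\mu}$ have degree less than $N$, and let $h'=h+\alpha\beta^{\Tr}$. Given these data and a
weak Popov basis of $\Lambda(h)$, a weak Popov basis of $\Lambda(h')$ is computed using $O(\mu^2N^2)$ operations in~$\F$.
\end{lemma}
\begin{proof}
We may assume $\beta\ne0$. For $0\le k\le N$ let
\[
\Lambda_k=\{(w,x)\in\Lambda(h):\ \beta^{\Tr}x\equiv0\bmod\lambda^k\}.
\]
These modules contain $\lambda^N\F[\lambda]^{\nu}$, so their weak Popov bases have degree at most~$N$.

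Suppose that $P$ is such a basis for $\Lambda_k$, with $k<N$. For each column $P_i=(w,x)$, compute the coefficient $\rho_i$ of
$\lambda^k$ in $\beta^{\Tr}x$. If all $\rho_i$ vanish, then $\Lambda_{k+1}=\Lambda_k$. Otherwise $\Lambda_{k+1}$ has codimension one
in~$\Lambda_k$. Among the columns with $\rho_i\neq0$, let $P_j$ have the smallest leading monomial. Replace $P_i$ by
$P_i-(\rho_i/\rho_j)P_j$ for $i\ne j$, and then $P_j$ by $\lambda P_j$. The pivots are unchanged. The new columns lie in
$\Lambda_{k+1}$ and their degrees sum to one more than before, so they form a weak Popov basis of $\Lambda_{k+1}$. This step costs
$O(\mu^2N)$, and a basis of $\Lambda_N$ is reached in $O(\mu^2N^2)$.

If $\beta^{\Tr}x\equiv0$ then $hx\equiv h'x$ modulo $\lambda^N$. Thus $\Lambda_N$ is also the set of $(w,x)\in\Lambda(h')$ with
$\beta^{\Tr}x\equiv0\bmod\lambda^N$. Let $\beta_i$ be an entry of $\beta$ of least valuation, and let
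$z=(h'e_i\bmod\lambda^N,\ e_i)\in\Lambda(h')$. For any $(w,x)\in\Lambda(h')$ there is a polynomial $\xi$ with
$\beta^{\Tr}x\equiv\xi\beta_i\bmod\lambda^N$, and then $(w,x)-\xi z\in\Lambda_N$. Hence $z$ and the basis of $\Lambda_N$
generate~$\Lambda(h')$.

As long as two of these $\nu+1$ vectors are nonzero and have the same pivot, cancel the leading term of the one of larger
degree (either one in case of a tie) by a monomial multiple of the other. Degrees do not increase, so a step costs
$O(\nu N)$. Give a vector of degree $k$ and pivot $j$ the weight $\nu k+j$, and the zero vector the weight~$0$. Each step
decreases the total weight. At the end the nonzero vectors have distinct pivots, so they form a weak Popov basis of
$\Lambda(h')$, of total weight $\nu\mu N+\nu(\nu+1)/2$. Since $\Lambda_N$ has codimension at most $\mu N+N$ and $\deg z<N$, the
initial weight is at most $\nu(\mu N+N)+\nu(\nu+1)/2+\nu N$. There are thus at most $2\nu N$ steps.
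\end{proof}

\section{Transition from level $d$ to level $2d$}\label{sec:transition}

We return to integer matrices. The entries of the projections are taken in $\{1,\ldots,S\}$. The integer $S$ and the
prime~$p$ are fixed in Section~\ref{sec:main}, and both have $O(\log(n\ell T/\varepsilon))$ bits. For $k<4d$, the entries of
$\tilde H_k$ are at most
\begin{equation}\label{eq:bound}
B_d=n\,\max(S,2^{\ell})^2\,(n2^{\ell})^{4d}
\end{equation}
in absolute value. Let $\sigma_d$ be the least power of two with $p^{\sigma_d}>2B_d$. Then $\sigma_d=\softO(d\ell)$, and these
entries are determined by their residues modulo $p^{\sigma_d}$.

The two bases stored at level $d$ are weak Popov bases of $\Lambda(h)$ and $\Lambda(h^{\Tr})$ over $\Z/p\Z$, for $\mu=m+1$,
$N=2d$ and
\begin{equation}\label{eq:symbol}
h=\lambda\diag(G,0).
\end{equation}
The last row and column are left empty for the border. Indeed, the matrix $\Hk$ of~\eqref{eq:hankel} reduces modulo~$p$ to
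the matrix of Lemma~\ref{lem:solve} for the symbol
\begin{equation}\label{eq:bordered}
\tilde h=\lambda\sum_{k\ge0}\tilde H_k\lambda^k=h+\lambda\,(a,s)\,e_\mu^{\Tr}+\lambda\,e_\mu\,(b,0)^{\Tr},
\end{equation}
which differs from $h$ by two rank-one changes.

We call $p$ \emph{lucky} for $\Hk$ if $\Hk$ has the same rank modulo $p$ as over~$\Q$. Let $\Z_{(p)}$ be the ring of rational
numbers with denominator prime to~$p$, and let $\mathcal V=\Hk\,\Z_{(p)}^{\mu d}$. If $p$ is lucky, the Smith form of $\Hk$ over
$\Z_{(p)}$ has only ones and zeros on its diagonal, hence
\begin{equation}\label{eq:saturated}
\mathcal V=\Hk\,\Q^{\mu d}\cap\Z_{(p)}^{\mu d}.
\end{equation}
This property lets $p$-adic lifting~\cite{Dix82} go through although $\Hk$ is singular. We use the divide-and-conquer form
of the lifting, as in~\cite{BCOSSS07} and~\cite[Algorithm~4.1]{Vil26}.

\begin{algo}{\em Lift$(\sigma,y)$}\label{alg:lift}\hfill\\
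{\em Input:} a power of two $\sigma$, and $y\in\Z^{\mu d}$ congruent modulo $p^{\sigma}$ to an element of $\mathcal V$\\
{\em Output:} $x\in\Z^{\mu d}$ with $\Hk x\equiv y\bmod p^{\sigma}$
\begin{enumerate}
\item If $\sigma=1$, return a solution modulo $p$ \hfill{\em $\triangleright$ Lemma~\ref{lem:solve}}
\item $x'\leftarrow\text{Lift}(\sigma/2,\ y\bmod p^{\sigma/2})$
\item\label{step:res} $y'\leftarrow\bigl((y-\Hk x')\bmod p^{\sigma}\bigr)/p^{\sigma/2}$
\item Return $x'+p^{\sigma/2}\,\text{Lift}(\sigma/2,y')$
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:lift}
Assume that $p$ is lucky for $\Hk$ and that a weak Popov basis of $\Lambda(\tilde h)$ is known. If $y\in\mathcal V$ is an integer
vector, given modulo $p^{\sigma_d}$, then {\em Lift}$(\sigma_d,y)$ returns the residue modulo $p^{\sigma_d}$ of an exact solution
$x^*\in\Z_{(p)}^{\mu d}$ of $\Hk x^*=y$. It uses $\softO(n^2\ell)$ bit operations.
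\end{lemma}
\begin{proof}
We check the specification by induction on $\sigma$. For $\sigma=1$ the system modulo $p$ is consistent. For $\sigma>1$ let
$y\equiv y^*\bmod p^{\sigma}$, with $y^*\in\mathcal V$. The first call is legitimate, so $y^*-\Hk x'$ is an element of $\mathcal V$
divisible by $p^{\sigma/2}$. By~\eqref{eq:saturated} the quotient is in~$\mathcal V$, and it is congruent to $y'$ modulo
$p^{\sigma/2}$. The second call is then legitimate too, and the result $x$ satisfies $\Hk x\equiv y\bmod p^{\sigma}$.

If $y\in\mathcal V$, then~\eqref{eq:saturated} gives $(y-\Hk x)/p^{\sigma}=\Hk x''$ for some $x''\in\Z_{(p)}^{\mu d}$, and we take
$x^*=x+p^{\sigma}x''$.

For the cost, the $\sigma_d$ leaves take $\softO(\mu^2d)$ bit operations each. The terms $\tilde H_k$ are reduced once for each of
the $O(\log\sigma_d)$ precisions that occur. In Step~\ref{step:res}, the product by $\Hk$ consists of $\mu^2$ products of
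polynomials of degree $O(d)$ modulo $p^{\sigma}$, and costs $\softO(\mu^2d\sigma)$. The precisions at a given depth add up to
$\sigma_d$. The total is $\softO(\mu^2d\sigma_d)$, which is $\softO(n^2\ell)$ because $\mu d\le3n$ by~\eqref{eq:md}.
\end{proof}

\begin{algo}{\em Transition$(d)$}\label{alg:transition}\hfill\\
{\em Input:} the state at level $d$, and the border $(a,b,s)$ modulo $\lambda^{2d}$\\
{\em Output:} the border modulo $\lambda^{4d}$
\begin{enumerate}
\item\label{step:t1} From copies of the stored bases, compute bases of $\Lambda(\tilde h)$ and $\Lambda(\tilde h^{\Tr})$
\hfill{\em $\triangleright$ \eqref{eq:bordered}, Lemma~\ref{lem:change}}
\item\label{step:t2} $c\leftarrow\text{Lift}(\sigma_d,-\bar h)$, and form $(r,q)$ by~\eqref{eq:rq}
\item\label{step:t3} $a\leftarrow q^{-1}\bigl(((qa+Gr)\bmod\lambda^d)-Gr\bigr)$ modulo $(p^{\sigma_d},\lambda^{4d})$
\item\label{step:t4} Extend $b$ by applying Steps~\ref{step:t2} and~\ref{step:t3} to the transposed problem
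\item\label{step:t5} With $(r,q)$ from Step~\ref{step:t2},
$s\leftarrow q^{-1}\bigl(((qs+b^{\Tr}r)\bmod\lambda^d)-b^{\Tr}r\bigr)$ modulo $(p^{\sigma_d},\lambda^{4d})$
\item Return the representatives of $a$, $b$, $s$ with coefficients of least absolute value
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:transition}
Assume that, at level $d$, $Y$ is maximal for $A$ and $X$ is maximal for $A^{\Tr}$ over $\Q$, and that $p$ is lucky for~$\Hk$. Then
Algorithm~\ref{alg:transition} returns the exact border modulo $\lambda^{4d}$, using $\softO(n^2\ell)$ bit operations.
\end{lemma}
\begin{proof}
The input determines $\Hk$, $\bar h$ and $\tilde h\bmod\lambda^{2d}$. By Lemma~\ref{lem:relation} and~\eqref{eq:saturated}, we have
$\bar h\in\mathcal V$. By Lemma~\ref{lem:lift}, $c$ is the residue of an exact solution over~$\Z_{(p)}$. Applying
Lemma~\ref{lem:relation} to that solution and reducing, we see that the two series~\eqref{eq:relation} have degree less
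than~$d$ modulo $p^{\sigma_d}$. They equal their truncations at order~$d$, which are known from the input.

Since $q(0)=1$ and $G$ is stored to order $4d$, Step~\ref{step:t3} gives $a$ modulo $(p^{\sigma_d},\lambda^{4d})$. The prime $p$
is also lucky for $\Hk^{\Tr}$, so Step~\ref{step:t4} gives $b$ to the same precision, and Step~\ref{step:t5} then gives~$s$.
By~\eqref{eq:bound}, the returned coefficients are the exact ones.

Step~\ref{step:t1} makes four calls to Lemma~\ref{lem:change}, for $O(\mu^2d^2)=O(n^2)$ operations modulo~$p$. The two liftings
cost $\softO(n^2\ell)$. The other steps take $O(m^2)$ operations on series of order $4d$ modulo $p^{\sigma_d}$, hence
$\softO(m^2d^2\ell)=\softO(n^2\ell)$ bit operations.
\end{proof}

\section{Characteristic polynomial}\label{sec:main}

An \emph{operation} is given by $u,v\in\Z^n$ and is of one of two kinds. An \emph{update} replaces $A$ by $A+uv^{\Tr}$ and
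returns the new characteristic polynomial. A \emph{query} returns $v^{\Tr}A^ku$ for $0\le k\le2n$. It is answered by running
Algorithm~\ref{alg:update} without Steps~\ref{step:modify} and~\ref{step:last}, and returning the coefficients of~$s$.
The initialization below performs $n$ updates, which are counted in~$T$.

\begin{theorem}\label{thm:main}
Consider a matrix $A\in\Z^{n\times n}$ and at most $T$ operations, such that the entries of $A$, $u$ and $v$ never exceed
$2^{\ell}$ in absolute value. Each operation may depend on the previous answers. There is a randomized algorithm that uses
$\softO(n^3\ell)$ bit operations for the initialization, $\softO(n^2\ell)$ bit operations for each operation in the worst case,
and $\softO(n^2\ell)$ bits of memory. With probability at least $1-\varepsilon$, all its answers are correct.
\end{theorem}
\begin{proof}
\emph{Random choices.} Take $S=\lceil6n^2T/\varepsilon\rceil$, and choose the entries of the two $n\times(n+1)$ matrices
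independently and uniformly in $\{1,\ldots,S\}$. Let $J=Tn^2\lceil\log(nB_n)\rceil$, with $B_n$ as in~\eqref{eq:bound}. By
Chebyshev's estimate there is a bound $p_{\max}=(J/\varepsilon)^{O(1)}$ below which there are at least $3J/\varepsilon$ primes.
Draw integers uniformly below $p_{\max}$ until a prime $p$ is found. This takes $\softO(1)$ bit operations if we allow it to
fail with probability~$\varepsilon/3$.

\emph{One operation.} Suppose that the state is correct and that the assumptions of Lemma~\ref{lem:transition} hold at all
levels. Step~\ref{step:first} consists of a constant number of matrix--vector products. At level $d$, the transition gives the
exact border modulo $\lambda^{4d}$. As the projections are nested, its restriction is the input required at level~$2d$, whose
stored data have not been modified yet. At the last level $4d>2n$, so $s_0,\ldots,s_{2n}$ are known. This answers a query.

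For an update, we evaluate $G'$ by~\eqref{eq:SM} modulo $(p^{\sigma_d},\lambda^{4d})$, in $\softO(n^2\ell)$ bit operations. The
bound~\eqref{eq:bound} holds for the new matrix, so $G'$ is recovered exactly. The symbol~\eqref{eq:symbol} changes by
$\alpha\beta^{\Tr}$, with
\[
\alpha=\lambda^2(1-\lambda s)^{-1}(a,0),\qquad\beta=(b,0).
\]
Two calls to Lemma~\ref{lem:change} therefore give the new bases. The coefficients of the characteristic polynomial are at most
$(n2^{\ell})^{2n}$ in absolute value, so Step~\ref{step:last} can be carried out with the modulus of the last level.

There are $O(\log n)$ levels, which gives the bounds on time and memory. All levels work with fixed moduli and truncation
orders, so we can stop any operation that exceeds these bounds without affecting the runs considered here.

\emph{Initialization.} We first build the state of the zero matrix, for which $G=X^{\Tr}Y$. The module $\Lambda(0)$ has the weak
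Popov basis $\diag(\lambda^NI_\mu,I_\mu)$. The symbol~\eqref{eq:symbol} and its transpose are reached from zero by $m_d$
rank-one changes each. Since $\sum_dm_d=O(n)$, this costs $\softO(n^3)$ in all. The columns of $A$ are then inserted by $n$
updates.

\emph{Probability.} Fix the random choices, if any, of whoever selects the operations. Correct answers are unique, so there
is a well-defined \emph{reference sequence} of operations, the one that results when all answers are correct. It does not
depend on the projections or on~$p$. If the assumptions of Lemma~\ref{lem:transition} hold at every level of every operation
of the reference sequence, then by induction the actual run follows that sequence and is correct.

There are at most $Tn$ pairs of an operation and a level. By Lemma~\ref{lem:random}, some projection fails to be maximal with
probability at most $2Tn\cdot n/S\le\varepsilon/3$. Now fix the projections. Each matrix $\Hk=\mathcal O\mathcal C$ has some rank
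$\rho\le n$, and a nonzero $\rho\times\rho$ minor of absolute value at most $(nB_n)^n$. An unlucky prime divides this minor.
Hence at most $J$ primes are unlucky for one of these matrices, and $p$ is among them with probability at most~$\varepsilon/3$.
\end{proof}

For the eigenvalues we use Pan's algorithm~\cite{Pan02}. Given a monic polynomial of degree $n$ with all its roots in the unit
disc, it approximates the roots, with multiplicities, to within $2^{-\kappa}$ using $\softO(n^2\kappa)$ bit operations. Here
$\softO$ also hides powers of $\log\kappa$.

\begin{corollary}\label{cor:spectral}
Under the assumptions of Theorem~\ref{thm:main} and with the same bounds, one can maintain the determinant and the rank of~$A$,
and its inertia whenever $A$ is symmetric. For $\kappa\ge1$, all complex eigenvalues of $A$ can be returned to within
$2^{-\kappa}$ using $\softO(n^2(\ell+\kappa))$ bit operations per update.
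\end{corollary}
\begin{proof}
The determinant is the constant coefficient, up to sign. The characteristic polynomial of a symmetric matrix has only real
roots, so Descartes' rule of signs gives the inertia exactly. The rank of $A$ is the number of positive eigenvalues of
$\bigl[\begin{smallmatrix}0&A\\A^{\Tr}&0\end{smallmatrix}\bigr]$, which we maintain by two updates for each update of~$A$.
The eigenvalues have modulus at most $n2^{\ell}$, and Pan's algorithm applies after scaling by a power of two.
\end{proof}

No separation or conditioning of the eigenvalues is involved, and $A$ may have large Jordan blocks. The theorem also
solves some static problems in time nearly linear in the worst-case size of their output.

\begin{corollary}\label{cor:static}
Let $A\in\Z^{n\times n}$ have entries at most $2^{\ell}$ in absolute value. Using $\softO(n^3\ell)$ bit operations, a Monte Carlo
algorithm computes the characteristic polynomials of all leading principal submatrices of~$A$, those of all principal
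submatrices of order $n-1$, and the diagonals of $A,A^2,\ldots,A^{2n}$.
\end{corollary}
\begin{proof}
If $A_k$ is the leading submatrix of order $k$, two updates lead from $\diag(A_{k-1},0)$ to $\diag(A_k,0)$. Setting row $i$ of $A$
to zero takes one update, and gives $\lambda$ times the characteristic polynomial of $A$ without row and column~$i$. One more
update restores the row. The diagonals are given by the $n$ queries $u=v=e_i$.
\end{proof}

Each of these three outputs has $\Omega(n^3\ell)$ bits for $A=2^{\ell}I$.

The proof of Theorem~\ref{thm:main} carries over to $\K[x]$, with degrees in place of bit lengths.

\begin{theorem}\label{thm:poly}
Let $D\ge1$, and let $\K$ be a field with a given subset $\Sigma$ of at least $4Tn^3D/\varepsilon$ elements. If the entries of $A$,
$u$ and $v$ are always polynomials in $\K[x]$ of degree at most $D$, then Theorem~\ref{thm:main} holds with $\softO(n^3D)$
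operations in $\K$ for the initialization, $\softO(n^2D)$ for each update or query, and $\softO(n^2D)$ stored elements of~$\K$.
\end{theorem}
\begin{proof}
Choose the entries of the projections and an element $\zeta$ at random in $\Sigma$, and take $p=x-\zeta$. Section~\ref{sec:relation}
is applied over $\K(x)$ and Section~\ref{sec:hankel} over~$\K$. In Section~\ref{sec:transition}, $\Z_{(p)}$ becomes the
localization of $\K[x]$ at~$p$. The entries of $\tilde H_k$ have degree at most $(k+2)D$, so we take for $\sigma_d$ the least power
of two above $(4d+1)D$. Correctness and cost follow as before. For one operation and one level, a projection fails to be
maximal with probability at most $2n/|\Sigma|$. A minor of $\Hk$ of order at most $n$ has degree at most $2n^2D$, so $p$ is
unlucky with probability at most $2n^2D/|\Sigma|$. The sum over at most $Tn$ pairs is at most~$\varepsilon$.
\end{proof}

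\section{Updates without divisions}\label{sec:ring}

Let $\R$ be a commutative ring with unit. Ring elements have unit size, so the homotopy of~\cite{Vil26} can be afforded. It
makes random choices and stored bases unnecessary. We may assume that $n$ is a power of two, since padding $A$ with zeros
does not change $\det(I-tA)$.

Let $M$ be the cyclic permutation matrix with $Me_j=e_{j+1}$, and let $L=(I-tA)M$. For $n=md$, Villard defines constant
projections $X_m,Y_m\in\{0,1\}^{n\times m}$. We use the following facts about $H_k=X_m^{\Tr}L^kY_m$, whose degree in~$t$ is at
most~$k$.
\begin{enumerate}
\item[(a)] We have $X_n=Y_n=I$, and $X_{m/2}$, $Y_{m/2}$ consist of columns of $X_m$, $Y_m$ \cite[Lemma~3.1]{Vil26}.
\item[(b)] At $t=0$, the matrix $\Hk=(H_{i+j})_{0\le i,j<d}$ is a fixed permutation matrix \cite[Lemma~3.2]{Vil26}.
\item[(c)] The characteristic polynomial of $A$ is obtained from the first $2n$ terms for $m=1$ using $O(\mathsf M(n^2)\log n)$
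operations. The terms $H_k$ for $k<4d$ and all $m$ are obtained from $A$ using $O(n^{\omega})$ operations. Both computations are
division-free straight-line programs \cite[Lemmas~4.2 and~4.4, and the proof of Theorem~5.1]{Vil26}.
\end{enumerate}
The state of $A$ now consists of the terms $H_k$, $k<4d$, at all levels. These are $O(n^2\log n)$ elements of~$\R$.

\begin{theorem}\label{thm:ring}
The state of $A\in\R^{n\times n}$ is computed using $O(n^{\omega})$ ring operations. A division-free straight-line program of length
$O(\mathsf M(n^2)\log^2n)$ takes this state and $u,v\in\R^n$, and returns the state and the characteristic polynomial
of $A+uv^{\Tr}$.
\end{theorem}
\begin{proof}
The first assertion is in~(c). The update replaces $L$ by $L-tuw^{\Tr}$, with $w=M^{\Tr}v$. Let
\[
a_k=X_m^{\Tr}L^ku,\qquad b_k^{\Tr}=w^{\Tr}L^kY_m,\qquad s_k=w^{\Tr}L^ku,
\]
all of degree at most $k$ in $t$. Suppose that $a_k$ and $b_k$ are known for $k<d$. This holds for $d=1$, where $a_0=u$ and $b_0=w$.

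We work over $\R[t]/(t^{4d})$. By~(b), $\Hk=\mathcal O\mathcal C$ is invertible, and so are its square factors
$\mathcal O=K_d(L^{\Tr},X_m)^{\Tr}$ and $\mathcal C=K_d(L,Y_m)$. For $i\ge0$, the solution $c^{(i)}$ of
$\Hk c^{(i)}=(a_i,\ldots,a_{i+d-1})=\mathcal OL^iu$ therefore satisfies $L^iu=\mathcal Cc^{(i)}$. It follows that
\begin{equation}\label{eq:ringext}
a_{i+k}=\sum_{j=0}^{d-1}H_{k+j}\,c^{(i)}_j,\qquad s_k=\sum_{j=0}^{d-1}b_{k+j}^{\Tr}\,c^{(0)}_j .
\end{equation}
For $k\le3d$, the first sum involves only stored terms. Using it with $i=0$ and then with $i=2d$, we obtain $a_k$ for $k\le5d$.
Two systems with matrix $\Hk^{\Tr}$ give $b_k$ for $k\le5d$ in the same way. The second sum then gives $s_k$ for $k<4d$. The terms
of index less than $4d$ are exact, and by~(a) they contain the input of the next level. The Sherman--Morrison formula now reads
\[
G'=G-\frac{t\lambda\,a\,b^{\Tr}}{1+t\lambda s}.
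\]
We evaluate it modulo $(t^{4d},\lambda^{4d})$, which gives the new terms exactly. The denominator has constant term one, so no
division in $\R$ occurs.

The four systems are solved by the recursion of Algorithm~\ref{alg:lift}, with $t$ in place of~$p$. By~(b) the leaves are
permutations, and each of the $O(\log 2d)$ depths costs $O(m^2\mathsf M(d^2))=O(\mathsf M(n^2))$. The sums~\eqref{eq:ringext} and the
formula for $G'$ take $O(m^2)$ operations on bivariate series of order $O(d)$ in each variable, hence $O(\mathsf M(n^2))$ ring
operations. We sum over the $1+\log n$ levels, and obtain the characteristic polynomial by~(c).
\end{proof}

Note that this state also gives Cramer's rule in $\softO(n^2)$ ring operations. By~\eqref{eq:SM}, an update performed on a copy
yields $v^{\Tr}A^ku$ for $k<n$, hence $v^{\Tr}f(A)u$ for any $f\in\R[\lambda]$ of degree less than~$n$. The gradient of this
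polynomial with respect to $v$ is $f(A)u$, and by the theorem of Baur and Strassen~\cite{BS83} it costs only a constant factor
more. By the Cayley--Hamilton theorem, the adjoint of $A$ is such a matrix $f(A)$, with $f$ read from the characteristic
polynomial.

\end{document}
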